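\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}

\title{A Short Proof of Fast Mixing for Staged Doeblin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A staged strong Doeblin chain switches among several samplers, one of which is a random restart. Steinhardt and Liang bounded its Doeblin parameter and spectral gap using only the distribution of the restart times. We prove their theorem, with the same constants, from a one-step recursion and a column-sum bound. The proof needs no auxiliary lemma and no ergodicity assumption. By a separate argument, we also show that the constant $78$ in their bound for cyclic stages can be lowered to $1+1/\sqrt2$, which is optimal.
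\end{abstract}

\section{Introduction}
\label{sec:intro}

A Markov chain that restarts with a fixed probability at every step mixes quickly, whatever it does between restarts. \citet{SL} extended this guarantee to \emph{staged} chains, in which a second Markov chain decides when to restart. The proof of their theorem has two parts: (i) they express the Doeblin parameter as a sum of infima over starting states, and estimate that sum by conditioning on a restart time; and (ii) they obtain a spectral gap from a separate proposition, which matches the eigenvectors of a chain with restarts to those of the chain without them.

In this paper, we get both conclusions by following the probability mass that has already restarted. Let $M$ be the transition matrix, $\tau$ the restart time, and $\nu$ the distribution just after a restart. The restarted mass $p_t$ at time $t$ satisfies
\[
p_t = Mp_{t-1} + \bP[\tau=t]\,\nu .
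\]
The starting state enters only through the scalar $\bP[\tau=t]$. Replacing that scalar by its worst case produces one vector lying below every column of a power of $M$, which is the Doeblin property. Subtracting the vector lowers the column sums, which gives the spectral gap.

We first recall the staged construction (Section~\ref{sec:defs}). We then state the theorem (Section~\ref{sec:theory}) and the optimal bound for cyclic stages (Section~\ref{sec:cycle}), and compare with earlier work (Section~\ref{sec:discussion}). The entire proof of the theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:cycle} concerns only the improved constant.

\section{A Staged Family of Markov Chains}
\label{sec:defs}

State spaces are finite or countable, distributions are column vectors, and inequalities are entrywise. A transition matrix $P$ has \emph{strong Doeblin parameter} $\gamma$ if $P=(1-\gamma)A+\gamma w\one^\top$ for a transition matrix $A$ and a distribution $w$. With the scalars absorbed, this reads
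\begin{equation}
\label{eqn:doeblin}
P=R+\mu\one^\top,\qquad R\ge0,\quad \mu\ge0,\quad \one^\top\mu=\gamma .
\end{equation}
The \emph{spectral gap} is $1-\lambda_2(P)$, where $\lambda_2(P)$ is the spectral radius of $P$ on
\[
V=\{v\in\ell^1:\one^\top v=0\},
\]
taken over the complex numbers. For a finite matrix, restricting to this invariant hyperplane removes one copy of the eigenvalue $1$, so $\lambda_2(P)$ is the usual second-largest eigenvalue modulus.

A \emph{staged strong Doeblin chain} is specified by a transition matrix $C$ on a set of stages $\sZ$, and a transition matrix $A_z$ on $\sY$ for each stage $z$. One stage $z^*$ is a restart: $A_{z^*}=u\one^\top$ for a distribution $u$. The state is $x_t=(z_t,y_t)$, and each step draws $z_t$ first and $y_t$ second:
\[
M(z_t,y_t\mid z_{t-1},y_{t-1})=C(z_t\mid z_{t-1})\,A_{z_t}(y_t\mid y_{t-1}).
\]
In particular, the law of the stage sequence depends on $x_0$ only through $z_0$. We write $\nu$ for the distribution of $(z^*,y)$ with $y\sim u$.

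\paragraph{Simple example.}
Take three stages with $z^*=0$. The moves $0\to1$ and $1\to2$ are forced, while stage $2$ moves to $0$ or stays put, each with probability $\frac12$. From every starting state, the first restart occurs at step $3$ with probability at least $\frac18$, and at step $4$ with probability at least $\frac1{16}$. After four steps, these two portions of mass are distributed as $M\nu$ and $\nu$. Every column of $M^4$ is therefore at least $\frac18M\nu+\frac1{16}\nu$, so $M^4$ has strong Doeblin parameter $\frac3{16}$.

\section{Theoretical Properties}
\label{sec:theory}

The bookkeeping in the example works for any $C$, and gives the full theorem.

\begin{theorem}[\citealp{SL}]
\label{thm:main}
For a staged strong Doeblin chain $M$ and integers $1\le a\le b$, define
\[
\tau_a=\inf\{s\ge a:z_s=z^*\},\qquad
\beta_{a,s}=\inf_{z\in\sZ}\bP[\tau_a=s\mid z_0=z],\qquad
\gamma_{a,b}=\sum_{s=a}^b\beta_{a,s}.
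\]
Then $\gamma_{a,b}$ is a strong Doeblin parameter for $M^b$, and $1-\lambda_2(M)\ge\gamma_{a,b}/b$.
\end{theorem}

At each time $s$, at least $\beta_{a,s}$ units of new mass restart, and later steps move this mass without losing any of it. This supplies the vector $\mu$ in \eqref{eqn:doeblin}. The term $\mu\one^\top$ vanishes on $V$, so only the remaining mass $1-\gamma_{a,b}$ can contribute to $\lambda_2$.\footnote{Allowing $a=0$ adds only trivial cases. If there is a stage other than $z^*$, then $\gamma_{0,b}=0$, because $\tau_0=0$ exactly when $z_0=z^*$. Otherwise $M=\nu\one^\top$.}

\subsection{Cyclic stages}
\label{sec:cycle}

Steinhardt and Liang apply the theorem to a cycle of stages whose last stage is slow. Under the hypotheses below they obtain a gap of $\delta_{k-1}/78$, and they predict that the constant is far from optimal. The next result identifies the best one.

\begin{proposition}
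\label{prop:cycle}
Let $\sY$ be finite and $\sZ=\{0,\dots,k-1\}$ with $k\ge2$. Suppose that stage $i$ advances to $i+1 \bmod k$ with probability $\delta_i$ and otherwise stays put. If $\delta_i\ge\max(2,k-1)\,\delta_{k-1}$ for all $i\le k-2$, then
\[
1-\lambda_2(M)\ \ge\ (2-\sqrt2)\,\delta_{k-1}\ =\ \frac{\delta_{k-1}}{1+1/\sqrt2}.
\]
Equality holds for the example of Section~\ref{sec:defs}.
\end{proposition}

Because of the restart, an eigenvalue violating the bound would have to be an eigenvalue of $C$. It would then give $k$ complex numbers with product $1$, which we rule out by examining their moduli and arguments.

\section{Discussion}
\label{sec:discussion}

The original proof of Theorem~\ref{thm:main}, the only earlier one we know of, is already short, and ours shares its underlying idea of sorting trajectories by $\tau_a$. The simplification is in the steps that can be dropped. Exhibiting $\mu$ removes the sum-of-infima formula for the Doeblin parameter and the calculation that exchanges infima and sums. The recursion is read off from a single transition, so no conditional independence of $x_b$ and $x_0$ has to be established. Finally, the column-sum bound replaces the proposition on eigenvectors.

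The last change also removes a hypothesis. That proposition is proved under the assumption that the residual chain $A$ is ergodic, which the residual of $M^b$ need not be. For instance, take two stages drawn independently and uniformly at each step, with $A_z=I$ for the stage $z\ne z^*$. For $a=b=1$, the residual chain never changes $y$. In our proof, only the column sums of the residual matter.

\paragraph{Related work.}
The staged construction and Theorem~\ref{thm:main} are due to \citet{SL}, and both tools in our proof are classical. Unrolling the recursion gives the first-entrance decomposition used in regeneration theory \citep{AN,Num}; see also the proof of Lemma~2.2 in \citet{Jer}. Subtracting a common part from all columns to obtain a contraction is the argument associated with \citet{Doe}; \citet{MS} give a modern account of the corresponding coefficient.

For cycles, the product equation \eqref{eqn:product} and the technique of adding the arguments of its factors are also known. \citet{VG} use them to determine all possible eigenvalues of stochastic cycles with self-loops, and give earlier references. We have not found the constant of Proposition~\ref{prop:cycle} in the literature.

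\appendix

\section{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau=\tau_a$ and $\gamma=\gamma_{a,b}$. Fix $x_0$ and let $p_t(x)=\bP[x_t=x,\ \tau\le t]$. Then $p_{a-1}=0$, and for $t\ge a$,
\[
p_t\ =\ Mp_{t-1}+\bP[\tau=t]\,\nu\ \ge\ Mp_{t-1}+\beta_{a,t}\,\nu .
\]
Indeed, the event $\{\tau\le t-1\}$ is decided before step $t$, so it contributes $Mp_{t-1}$. The event $\{\tau=t\}$ is decided once $z_t$ is drawn; on it $z_t=z^*$, so $y_t$ is then drawn from $u$. Iterating, and using $M\ge0$,
\[
M^b(\cdot\mid x_0)\ \ge\ p_b\ \ge\ \mu:=\sum_{s=a}^b\beta_{a,s}M^{b-s}\nu .
\]
The vector $\mu\ge0$ has mass $\gamma$ and does not depend on $x_0$. Hence $R=M^b-\mu\one^\top\ge0$, which is \eqref{eqn:doeblin}.

The columns of $R$ sum to $1-\gamma$, and $M^b=R$ on $V$. A spectral radius is at most the $\ell^1$ operator norm, so
\[
\lambda_2(M)^b\ \le\ \|R\|_{1\to1}\ =\ 1-\gamma\ \le\ (1-\gamma/b)^b,
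\]
the last step being Bernoulli's inequality. Take $b$th roots.
\end{proof}

The same proof covers a general measurable space $\sY$, with vectors read as finite measures and the $\ell^1$ norm as the total variation norm.

\section{The Optimal Constant for Cyclic Stages}
\label{app:cycle}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Put $\delta=\delta_{k-1}$, $m=\max(2,k-1)$ and $c=2-\sqrt2$. We may assume $\delta>0$, and the hypothesis gives $\delta\le1/m\le1/2$. Suppose for contradiction that $Mv=\lambda v$ with $0\ne v\in V$ and
\[
|\lambda|>1-c\delta\ge1/\sqrt2 .
\]

\emph{Reduction to the stages.}
Let $v_i=v(i,\cdot)$ and $q_i=\one^\top v_i$, with indices modulo $k$. The eigenvector equation and its sum over $\sY$ are
\[
\lambda v_i=A_i\big((1-\delta_i)v_i+\delta_{i-1}v_{i-1}\big),
\qquad
(\lambda-1+\delta_i)\,q_i=\delta_{i-1}q_{i-1}.
\]
If some $q_i$ vanished, the second equation would make them all vanish. The first would then give $v_{z^*}=0$, since $A_{z^*}=u\one^\top$. The first stage $i$ after $z^*$ with $v_i\ne0$ would satisfy $\lambda v_i=(1-\delta_i)A_iv_i$, forcing $|\lambda|\le1-\delta_i\le1-\delta$, which is false. So every $q_i$ is nonzero, and multiplying around the cycle gives
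\begin{equation}
\label{eqn:product}
\prod_{i=0}^{k-1}f_i=1,\qquad f_i:=1+\frac{\lambda-1}{\delta_i}.
\end{equation}
Also $\lambda\ne1$, since otherwise $\delta_iq_i$ would be a nonzero constant, contradicting $\sum_iq_i=0$.

For $i\le k-2$ we have $|f_i|\ge(|\lambda|-1+\delta_i)/\delta_i>1-c/m$. By Bernoulli's inequality,
\[
(1-c/m)^{k-1}\ge(1-c/m)^m\ge(1-c/2)^2=\tfrac12 .
\]
Together with \eqref{eqn:product}, this yields
\begin{equation}
\label{eqn:last}
|f_{k-1}|<2 .
\end{equation}

\emph{Real $\lambda$.}
If $\lambda>0$, then $\lambda>1-\delta$, so the $f_i$ are all positive and strictly on the same side of $1$. This contradicts \eqref{eqn:product}. If $\lambda<0$, then $|f_{k-1}|=(|\lambda|+1-\delta)/\delta>2$, contradicting \eqref{eqn:last}. This also settles $k=2$, where \eqref{eqn:product} is a real quadratic equation with one root equal to $1$.

\emph{Nonreal $\lambda$, $k=3$.}
The cubic equation \eqref{eqn:product} has roots $1,\lambda,\bar\lambda$. Their product is
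\[
|\lambda|^2=\prod_i(1-\delta_i)+\prod_i\delta_i\ \le\ (1-2\delta)^2+\delta\ \le\ (1-c\delta)^2 .
\]
The last inequality holds because its left side minus its right side is convex in $\delta$ and vanishes at $0$ and $\frac12$. This contradicts the choice of $\lambda$.

\emph{Nonreal $\lambda$, $k\ge4$.}
Now $m=k-1\ge3$ and $\delta\le\frac13$. Conjugating if necessary, assume $\operatorname{Im}\lambda>0$. Let $\zeta=(\lambda-1)/\delta$, so that $\lambda=1+\delta\zeta$ and $f_{k-1}=1+\zeta$. Expanding both squared moduli and using \eqref{eqn:last},
\[
(1-\delta)|\zeta|^2=|f_{k-1}|^2-1+\frac{1-|\lambda|^2}{\delta}<3+2c<\frac92 .
\]
Hence $|\zeta|<3\sqrt3/2=3\sin(\pi/3)\le m\sin(\pi/m)$. For each of the $m$ indices $i\le k-2$, it follows that $|f_i-1|\le|\zeta|/m<\sin(\pi/m)$, and so $0<\arg f_i<\pi/m$. Since $0<\arg f_{k-1}<\pi$, the sum of all $k$ arguments lies strictly between $0$ and $2\pi$. This contradicts \eqref{eqn:product} and proves the bound.

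\emph{Equality.}
The example of Section~\ref{sec:defs} has $(\delta_0,\delta_1,\delta_2)=(1,1,\frac12)$, which satisfies the hypothesis. The characteristic polynomial of $C$ is $(\lambda-1)(\lambda^2+\frac12\lambda+\frac12)$, whose nonreal roots have modulus $1/\sqrt2$. A left eigenvector of $C$, viewed as a function of $(z,y)$, is a left eigenvector of $M$ with the same eigenvalue. Thus $\lambda_2(M)\ge1/\sqrt2=1-c\delta$.
\end{proof}

\end{document}
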